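# Separating Adam from AdaMomentum: Sixth- versus Fourth-Power Complexity under ℓ∞-Smoothness in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMomentum modifies Adam by computing the second moment from the momentum instead of the raw gradient. We prove that this substitution changes the exponent of the worst-case complexity. The task is to reach $\ell_1$ gradient norm $\delta$ on an $\ell_\infty$-smooth nonconvex loss, using one stochastic gradient with coordinatewise bounded variance per step. When the dimension is a sufficiently large polynomial in $1/\delta$, optimally tuned Adam needs $\tilde\Theta(\delta^{-6})$ steps. The lower bound covers all constant decay parameters $(\beta_1,\beta_2)$, including arbitrarily long momentum, every positive scalar damping term and every deterministic positive stepsize schedule. It is attained when $1-\beta_1\asymp\delta^2$ and $1-\beta_2\asymp\delta^4$, and it rises to $\tilde\Omega(\delta^{-8})$ if $\beta_1$ is held fixed. In contrast, AdaMomentum with any fixed $\beta_2$ and its other parameters tuned needs $O(\delta^{-4})$ steps in every dimension.

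## 1 Introduction

Coordinatewise optimizers combine averaging with normalization, and they differ in what they normalize by. Adam [1] divides the exponential moving average (EMA) of the gradients by the typical size of a *raw* gradient. Signum [2] divides this average by its own size. AdaMomentum, proposed by Wang et al. [3], keeps the form of Adam but feeds the momentum into the second moment, which gives a twofold EMA. Its authors argued that this is a better scale for the learning rate. Their convergence guarantees, however, do not show that it is faster than Adam.

A natural setting for the comparison is smoothness in the $\ell_\infty$ norm, the geometry commonly used to explain coordinatewise methods [4, 5]. In this setting Signum finds a $\delta$-stationary point in $O(\delta^{-4})$ steps regardless of the dimension $d$ [6, 7]. Bounds of order $\delta^{-4}$ are also known for Adam and its special cases [5, 8, 9], and this order is optimal in Euclidean geometry [10]. These bounds depend on $d$ or on a stronger smoothness constant, which can be up to $d$ times larger [6]. On the negative side, Reddi et al. [11] show that Adam can fail when its decay parameters are fixed, and Kim [12] shows that a long second-moment memory slows it down under a stepsize restriction. The closest result is that of Kim and Fan [13], who treat all predictable scalar tunings under noise with a finite $p$-th moment. Their lower bound after $T$ steps is $T^{-(p-1)/(2p)}$. For finite variance this is the usual $T^{-1/4}$, which leaves the following question.

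*Under finite-variance noise, does the twofold EMA achieve a rate that Adam cannot reach by retuning?*

We show that it does. With one stochastic gradient per step and dimension $d=T^{13}$, the best worst-case rate of Adam is $T^{-1/6}$, up to a factor $\sqrt{\log T}$. Here Adam is optimized over constant $\beta_1$ and $\beta_2$, scalar damping and deterministic stepsize schedules. Theorem 1 gives the lower bound and Theorem 3 the matching upper bound. On the same class, tuned AdaMomentum has rate $T^{-1/4}$ for every fixed $\beta_2$ (Theorem 2).

The two bounds for Adam are the main contribution. Theorem 2 adds one inequality for the twofold EMA to the momentum analysis of Cutkosky and Mehta [14]. Several ingredients of the lower bound also have precedents. Rare large gradients go back to [11], and cancelling the progress of balanced noisy coordinates with a misled coordinate appears in [13]. Drori and Shamir [15] prescribe a trajectory of SGD and fit a loss to it. Changing the loss along a rough path without a matching gradient is the idea of Whitney's example [16]. Our upper bound pairs each update with the next gradient, as in the online learning view of Adam [17].

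**Notation.** The loss is $f$, the iterates are $\theta_t\in\mathbb R^d$, and $\theta_0=0$. We write $G_t=\nabla f(\theta_{t-1})$, and $g_t=G_t+\xi_t$ for the stochastic gradient. Squares, roots and quotients of vectors are elementwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

## 2 Algorithms

**Preliminaries.** An *instance* is a loss and a gradient oracle satisfying two assumptions.

**Assumption 1.** $f(\theta_0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2.** $g_t=g(\theta_{t-1},Z_t)$ with i.i.d. seeds $Z_t$. For all $x$ we have $\mathbb E g(x,Z)=\nabla f(x)$ and $\operatorname{Var}g_i(x,Z)\le\sigma_i^2$, where $\sum_i\sigma_i\le\sigma$.

For a target accuracy $\delta$, put
$$R=\frac\sigma\delta,\qquad H=\frac{L\Delta}{\delta^2},\qquad A_T=\frac1T\sum_{t=1}^T\mathbb E\|G_t\|_1 .$$

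**Detailed algorithms.** For $j=1,2$ let $B_j=1/(1-\beta_j)$ and $B_j(t)=\sum_{k=0}^{t-1}\beta_j^k$. Then
$$\tfrac12\min\{t,B_j\}\le B_j(t)\le\min\{t,B_j\}.\tag{1}$$

**Definition 1.** A *tuning of Adam* for horizon $T$ consists of $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, $\epsilon>0$, stepsizes $\alpha_1,\dots,\alpha_T>0$, and measurable functions $D_t$ with
$$\max\{\sqrt v,\epsilon\}\le D_t(v)\le\sqrt v+T\epsilon .$$
These are deterministic and may depend on $d,T,L,\Delta,\sigma,\delta$. The update is
$$\hat m_t=\sum_{k\le t}\frac{\beta_1^{t-k}g_k}{B_1(t)},\qquad \hat v_t=\sum_{k\le t}\frac{\beta_2^{t-k}g_k^2}{B_2(t)},\qquad \theta_t=\theta_{t-1}-\alpha_t\frac{\hat m_t}{D_t(\hat v_t)}.$$

The freedom in $D_t$ allows the damping term to be inside or outside the root. It also allows bias correction to be dropped, since that rescales $\alpha_t$ and makes the damping vary by a factor at most $\sqrt T$. RMSprop is the case $\beta_1=0$, and AdaGrad is the case $(\beta_1,\beta_2)=(0,1)$.

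We analyze AdaMomentum without bias correction, as does [3]. With $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $m_0=v_0=0$, it reads
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2+\epsilon,\quad \theta_t=\theta_{t-1}-\alpha\frac{m_t}{\sqrt{v_t}}.\tag{2}$$

**Table 1.** Worst-case number of steps needed for $A_T\le\delta$ as $\delta\to0$, when $d$ is a sufficiently large polynomial in $1/\delta$.

| Optimizer | Squared quantity | Steps |
|---|---|---|
| Adam, $\beta_1$ fixed, the rest tuned | $g_t$ | $\tilde\Omega(L\Delta\sigma^6\delta^{-8})$ |
| Adam, best tuning | $g_t$ | $\tilde\Theta(L\Delta\sigma^4\delta^{-6})$ |
| AdaMomentum, $\beta_2$ fixed, the rest tuned | $m_t$ | $O(L\Delta\sigma^2\delta^{-4})$ |

## 3 Why Is Adam Slower than AdaMomentum?

### 3.1 The Raw Second Moment Produces Mismatched Speeds

We first explain the exponent informally, in units where $L=\delta=1$. Three kinds of coordinates matter.

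**1) Noisy coordinates are slow.** If their total gradient is $1$ and their total noise is $R$, they lower the loss by $\eta=\alpha/R$ per step.

**2) Coordinates with rare spikes can climb.** Spikes that are rarer than $1/B_2$ can hide a slope of about $R/\sqrt{B_2}$. Between spikes, Adam climbs this slope at speed $\alpha$. The climb cancels the gain $\alpha/R$ unless $B_2\gtrsim R^4$.

**3) Newly active coordinates are fast.** Their second moment is nearly empty, so they reach speed $w=\alpha\sqrt{B_2/B_1}$. In high dimension some coordinate can be newly active at every step. Curvature can then return $w^2$ of loss per step. It can also turn the gradient around in $1/w$ steps, which the momentum cannot follow if $wB_1\gg1$.

Steady progress therefore needs $B_2\gtrsim R^4$, $w^2\lesssim\eta$ and $wB_1\lesssim1$. Together these give
$$\eta\lesssim\min\Big\{\frac{B_1}{R^6},\frac1{R^3\sqrt{B_1}}\Big\}\le R^{-4},$$
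so exhausting the gap $H$ takes about $HR^4$ steps.

The twofold EMA removes the first effect. On every coordinate, whatever the noise, its update is as well aligned with the momentum as a sign update is, up to a factor $\sqrt2$ and a damping error.

**Lemma 1.** For any gradient sequence, each coordinate of (2) satisfies
$$\sum_{t=1}^T\frac{m_t^2}{\sqrt{v_t}}\ge\frac1{\sqrt2}\sum_{t=1}^T|m_t|-\frac{T\sqrt\epsilon}{1-\beta_2}.$$

### 3.2 Tuning Adam Does Not Remove the Mismatch

Define
$$\Psi=\max\Big\{(1-\beta_1)R^6,\ \frac{R^3}{\sqrt{1-\beta_1}}\Big\}.$$
The geometric mean of the two terms with weights $\frac13,\frac23$ shows that $\Psi\ge R^4$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $R\ge C$, $T\ge R^4$ and $d\ge T^{13}$, and fix any tuning from Definition 1. If
$$H\ge C\Big(1+\frac T\Psi\Big)\log^3T,$$
then there is an instance satisfying Assumptions 1 and 2 on which
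$$\mathbb P\big(\|\nabla f(\theta_t)\|_1\ge2\delta\ \text{ for all }0\le t\le T\big)\ge1-\frac1T .$$

Thus even the best iterate is not $\delta$-stationary. The formula for $\Psi$ also shows that the exponent six is possible only when $1-\beta_1$ is of order $R^{-2}$, up to logarithms.

The obstruction carries over to matrix preconditioning. Consider Shampoo [18] with update $\alpha_t(\hat P_t+\epsilon^2I)^{-1/4}\hat M_t(\hat Q_t+\epsilon^2I)^{-1/4}$. Here $\hat M_t$ averages the matrix gradients $g_k$ with parameter $\beta_1$, while $\hat P_t$ and $\hat Q_t$ average $g_kg_k^\top$ and $g_k^\top g_k$ with parameter $\beta_2$, as in Definition 1.

**Corollary 1.** Theorem 1 holds for this method on $d\times d$ matrices, with the $\ell_\infty$ and $\ell_1$ norms replaced by the spectral and nuclear norms. The noise condition becomes $\mathbb E\xi\xi^\top\preceq\Sigma^2$ for a fixed $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma$.

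The proofs for this section are in Appendix A.

## 4 Convergence Analysis

### 4.1 Convergence of AdaMomentum

**Theorem 2.** Let $a=1-\beta_1$ and $U=(1-\beta_2)^{-1/2}$. Under Assumptions 1 and 2, the iteration (2) satisfies
$$A_T\le\frac{2\Delta}{\alpha T}+\frac{4L\alpha U^2}{a}+3U\sigma\sqrt a+\frac{5U\sqrt{L\Delta}}{aT}+2dU^2\sqrt\epsilon .$$
In particular, let $R,H\ge1$ and choose $a=(15UR)^{-2}$, $\alpha=a\delta/(20LU^2)$ and $\sqrt\epsilon\le\delta/(10dU^2)$. Then $A_T\le\delta$ for all $T\ge CHR^2/(1-\beta_2)^2$.

### 4.2 Convergence of Optimally Tuned Adam

**Theorem 3.** There are absolute constants $\nu\in(0,\frac12]$ and $C$ with the following property. Let Assumptions 1 and 2 hold with $R,H\ge1$. Run Adam without bias correction, with denominator $\sqrt{v_t}+\epsilon$ and
$$1-\beta_1=\frac\nu{R^2},\qquad 1-\beta_2=\frac\nu{2R^4},\qquad\alpha=\frac{\nu\delta}{LR^3},\qquad\epsilon=\frac\delta d .$$
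Then $A_T\le C\delta$ for all $T\ge CR^4\big(H+\log(dR)\big)$.

Solving the three theorems for $\delta$ gives the separation.

**Corollary 2.** Fix $L,\Delta,\sigma>0$, and let $d=T^{13}$. For all sufficiently large $T$,
$$\frac c{\sqrt{\log T}}\Big(\frac{L\Delta\sigma^4}T\Big)^{1/6}\le\inf_{\text{tunings of Adam}}\ \sup_{\text{instances}}A_T\le C\Big(\frac{L\Delta\sigma^4}T\Big)^{1/6}.$$
If $\beta_1$ is held fixed, the middle quantity is $\tilde\Omega(T^{-1/8})$. For each fixed $\beta_2$, tuned AdaMomentum has $A_T\le C(1-\beta_2)^{-1/2}(L\Delta\sigma^2/T)^{1/4}$ on every instance.

The proofs for this section are in Appendix B.

## 5 Conclusion

On high-dimensional $\ell_\infty$-smooth problems with finite-variance noise, the best tuning of Adam has complexity exponent six. Squaring the momentum instead of the gradient gives exponent at most four, with the same memory. This supports the intuition of [3] about learning rate scaling.

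The result concerns worst-case optimization and does not address generalization. The hard instance depends on the tuning, its dimension is a large polynomial, and its noise law may vary discontinuously with the position. The lower bound does not cover time-varying decay parameters, data-dependent stepsizes, coordinatewise damping, growing batches or averages of iterates.

## A Technical Details of Section 3

### A.1 Proof of Lemma 1

Put $z_t=(m_t^2+\epsilon/(1-\beta_2))^{1/2}$. Then
$$(1-\beta_2)z_t^2=v_t-\beta_2v_{t-1}\ge\sqrt{v_t}\big(\sqrt{v_t}-\sqrt{\beta_2v_{t-1}}\big).$$
Dividing by $\sqrt{v_t}$ and summing gives
$$\sum_t\frac{z_t^2}{\sqrt{v_t}}\ge\frac{1-\sqrt{\beta_2}}{1-\beta_2}\sum_t\sqrt{v_t}\ge\frac12\sum_t\sqrt{v_t}.$$
By Cauchy–Schwarz, $(\sum_tz_t)^2\le2(\sum_tz_t^2/\sqrt{v_t})^2$. The lemma follows from $z_t\ge|m_t|$ and $v_t\ge\epsilon$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Preliminaries

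Write $\ell=\log T$. We prove the following normalized statement.

**Proposition 1.** Let $R\ge1$ be an integer, and let $T\ge R^4$ exceed an absolute constant. For every tuning there is an instance in dimension at most $T^{13}$ with smoothness constant $C_0\ell^2$, gap at most $C_0(\ell+T/\Psi)$ and total noise at most $C_0R$, where $C_0$ is absolute. On this instance, with probability at least $1-1/T$, we have $\|\nabla f(\theta_t)\|_1\ge1$ for all $0\le t\le T$.

To deduce Theorem 1, take the integer $\lfloor\sigma/(2C_0\delta)\rfloor$ for $R$. This changes $\Psi$ by a bounded factor. Replace $f(x)$ by $2\delta s f(x/s)$ and $g(x,Z)$ by $2\delta g(x/s,Z)$, where $s=2\delta C_0\ell^2/L$. This change of units maps tunings bijectively to tunings and preserves $\beta_1,\beta_2$. The new instance has smoothness $L$, noise at most $\sigma$, and gap at most $C\delta^2\ell^2(\ell+T/\Psi)/L\le\Delta$. Unused coordinates receive zero gradient.

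**Slow blocks.** Let $N=2RT^{12}$ and $h=T^{-12}$. A *slow block* consists of $N$ coordinates. To *feed* it a number $\mu\in h\mathbb Z\cap[-1,1]$, choose a uniformly random subset of size $N/2+\mu/h$. Output $R/N$ on this subset and $-R/N$ elsewhere.

Each output has mean $\mu/N$ and standard deviation at most $R/N$, and the outputs sum to $\mu$ exactly. Their squares are constant, so $\hat v_t=R^2/N^2$. If the block is fed $\mu_1,\mu_2,\dots$, the average $y_t$ of its coordinates therefore moves deterministically:
$$y_t=y_{t-1}-\eta_t\hat\mu_t,\qquad\hat\mu_t=\sum_kK_t(k)\mu_k,\qquad\eta_t=\frac{\alpha_t}{ND_t(R^2/N^2)}\le\frac{\alpha_t}{\max\{R,N\epsilon\}}.\tag{3}$$
Here $K_t\in\mathbb R^T$ is the probability vector with $K_t(k)=\beta_1^{t-k}/B_1(t)$ for $k\le t$ and $K_t(k)=0$ for $k>t$.

**Two cases.** Call the momentum *moderate* if $\beta_1\le\frac12$ or $\beta_2\ge\beta_1^4$. Call the tuning *forgetful* if the momentum is moderate, $\epsilon<T^{-11}$ and $B_2<R^4/\ell$. Section A.2.2 treats forgetful tunings, and Sections A.2.3–A.2.4 treat all others.

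#### A.2.2 Forgetful tunings

Use one slow block with average $y$, and $n=T^3$ further coordinates with average $\bar x$. Set $Y=y+10\bar x/R$ and $f=\Phi(Y)$, where $\Phi(0)=0$ and $\Phi'(s)=\min\{1,\max\{0,1+s\}\}$. The smoothness constant is at most $121$ and the gap is $\frac12$. Where $Y\ge0$ we have $\|\nabla f\|_1\ge1$.

Where $Y<0$, the oracle is exact. Where $Y\ge0$, it feeds $1$ to the slow block and gives each further coordinate
$$\frac{100}{Rn}\Big(-1+\frac{1.1\,I}p\Big),\qquad I\sim\text{Bernoulli}(p),\qquad p=\frac1{100B_2\ell},$$
independently. This oracle is unbiased. Since $1/p\le100R^4\le100T$, its total noise is at most $R+110/(R\sqrt p)\le CR$.

Consider a reference run that always receives the outputs of the region $Y\ge0$. Fix one of the $n$ coordinates and a time $t$. Divide the numerator and denominator of its update by $100/(Rn)$. Its displacement is then $\alpha_t(1-X)/D$, where
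$$X=\frac{1.1}p\sum_kK_t(k)I_k,\qquad 1\le\sqrt{v}\le D\le\sqrt v+T^{-6},$$
and $v$ is the rescaled second moment.

With probability at least $0.96$ there is no spike in the last $\lceil3B_2\ell\rceil$ steps. Older steps have total weight at most $T^{-3}$ in $v$, so on this event $v\le1+110^2/T$. Hence $\mathbb E[1/D]\ge0.9$ for large $T$.

Given $I_k=1$ we have $v\ge\beta_2^{t-k}/(p^2B_2)$. With $\zeta=p\sqrt{B_2}\le1/(100\ell)$, this yields
$$\mathbb E[X/D]\le1.1\sum_{k\le t}K_t(k)\min\{1,\zeta\beta_2^{-(t-k)/2}\}.$$
If $\beta_1\le\frac12$, then $K_t(t)\ge\frac12$ and the sum is at most $\frac12+\zeta$. Otherwise $\beta_2\ge\beta_1^4$, and $\min\{1,x\}\le x^{1/4}$ bounds the sum by
$$\zeta^{1/4}\sum_{k=0}^{t-1}\beta_1^{k/2}\big/B_1(t)\le2\zeta^{1/4}.$$
In both cases $\mathbb E[X/D]\le0.6$ for large $T$.

The $n$ variables $(1-X)/D$ are thus independent, lie in $[-110T,1]$, and have mean at least $0.3$. By Hoeffding's inequality and a union bound, their average is at least $0.1$ for all $t\le T$, with probability at least $1-Te^{-cT}\ge1-1/T$.

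On this event, (3) shows that every increment of $Y$ is at least $-\alpha_t/R+(10/R)(0.1\alpha_t)=0$. The reference run stays in $Y\ge0$ and so coincides with the actual run. This proves Proposition 1 for forgetful tunings.

#### A.2.3 Auxiliary lemmas

The first lemma builds fast coordinates out of tiny inputs. They act as a clock, separating the iterates in $\ell_\infty$. Define the nondecreasing sequence
$$S_r=R\sqrt{\max\{B_1(r),\min\{r,R^4\}\}}\le R\sqrt r\le T,\qquad 1\le r\le T.$$

**Lemma 2.** Suppose that the tuning is not forgetful. There are deterministic vectors $e_1,\dots,e_T$ of dimension at most $T^2$, with entries in $[-T^{-4},0]$, that have the following property. Let $x_t$ be the iterates of Adam on these inputs, and put $\rho(s,t)=\|x_t-x_s\|_\infty$. Then for $0\le s<t\le T$,
$$\rho(s,t)\ge\frac12\sum_{s<r\le t}\eta_r,\qquad\rho(s,t)\ge\frac c{\sqrt\ell}\Big\|\sum_{s<r\le t}S_r\eta_rK_r\Big\|_2.\tag{4}$$

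*Proof.* Let $\kappa=T^{-4}$. All inputs will be nonpositive, so all coordinates are nondecreasing.

One coordinate receives the constant input $-\kappa$. By (3), its $r$-th step is at least $\eta_r\max\{1,N\epsilon\}/(1+T^5\epsilon)\ge\eta_r/2$. This proves the first bound.

For each pair $s<t$, let $z=\sum_{s<r\le t}S_r\eta_rK_r$. Add a coordinate whose input at time $k$ is $-\kappa z(k)/\|z\|_2$. It has $\hat v_r\le\kappa^2/B_2(r)$. Its $r$-th step is therefore at least $\eta_r\Gamma_r\langle K_r,z\rangle/\|z\|_2$, where
$$\Gamma_r=\frac{\max\{R,N\epsilon\}}{B_2(r)^{-1/2}+T^5\epsilon}\ge\frac12\min\Big\{\max\{R,N\epsilon\}\sqrt{B_2(r)},\ T\Big\}.$$
Call $r$ *good* if $\epsilon\ge T^{-11}$ or $R^2B_2(r)\ge S_r^2/(26\ell)$. For good $r$ we have $\Gamma_r\ge S_r/(11\sqrt\ell)$. If every $r\in(s,t]$ is good, summing the steps gives $\rho(s,t)\ge\|z\|_2/(11\sqrt\ell)$, as required.

Suppose that the momentum is moderate and $B_2\ge R^4/\ell$. Then $B_2(r)\ge B_1(r)/4$, and (1) gives $B_2(r)\ge\min\{r,R^4\}/(2\ell)$. So all steps are good.

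The only remaining case is $\epsilon<T^{-11}$, $\beta_1>\frac12$ and $\beta_2<\beta_1^4$. Let $j\ge1$ be the least integer with $\beta_2^j\le T^{-12}$. Then $j\le13B_2\ell$, so every $r\le j$ is good by (1). Minimality of $j$ also gives $\beta_1^j\ge\frac12T^{-3}$.

For each $r\in(j,T]$, add a coordinate with input $-\kappa$ at time $r-j$ and zero at other times. At time $r$ it has $|\hat m_r|\ge\frac12\kappa T^{-4}$ and $D_r(\hat v_r)\le2\kappa T^{-6}$. It therefore moves by at least $\eta_rT^2/4$ in step $r$. Taking the maximum over $r$,
$$\rho(s,t)\ge\frac T4\sum_{\max\{s,j\}<r\le t}\eta_r\ge\frac14\Big\|\sum_{\max\{s,j\}<r\le t}S_r\eta_rK_r\Big\|_2 .$$
The steps in $(s,\min\{t,j\}]$ are good, and $\rho$ increases with the interval. The triangle inequality now gives (4).

We used at most $1+T(T+1)/2+T\le T^2$ coordinates. ∎

The second lemma is an $\ell_\infty$ form of the extension theorem of Azagra and Mudarra [19]. We give the envelope argument in order to track the dimension and the infimum.

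**Lemma 3.** Let $n\ge2$. Suppose that finitely many triples $(z_j,F_j,\mathsf G_j)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy, for all $j,k$,
$$|F_k-F_j-\langle\mathsf G_j,z_k-z_j\rangle|\le M\|z_k-z_j\|_\infty^2,\qquad\|\mathsf G_k-\mathsf G_j\|_1\le M\|z_k-z_j\|_\infty .$$
Then there is a function $F$ with $F(z_j)=F_j$, $\nabla F(z_j)=\mathsf G_j$ and $\ell_\infty$-smoothness constant at most $CM\log n$. It satisfies $F\ge\min_j\big(F_j-\|\mathsf G_j\|_1^2/M\big)$.

*Proof.* Let $q=\max\{2,\log n\}$, so that $\|x\|_\infty\le\|x\|_q\le e\|x\|_\infty$. We use the inequality [20]
$$\|x+z\|_q^2+\|x-z\|_q^2\le2\|x\|_q^2+2(q-1)\|z\|_q^2\qquad(q\ge2).$$
Write $\partial_z^2u(x)=u(x+z)+u(x-z)-2u(x)$, put $M'=8e^2Mq$, and define
$$P_j^\pm(x)=F_j+\langle\mathsf G_j,x-z_j\rangle\pm4M\|x-z_j\|_q^2 .$$
If $r_j=\|x-z_j\|_\infty$, the affine parts with indices $j$ and $k$ differ at $x$ by at most $2M(r_j+r_k)^2\le4M(r_j^2+r_k^2)$. Thus $P_k^-\le P:=\min_jP_j^+$ for every $k$. Moreover $\partial_z^2P\le M'\|z\|_\infty^2$, because minima preserve this inequality.

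Let $\mathcal C$ be the set of continuous $u\le P$ with $\partial_z^2u\ge-M'\|z\|_\infty^2$ for all $z$. It contains every $P_k^-$ and the constant in the statement. Put $F=\sup\mathcal C$. Suprema preserve the lower inequality. The function $F+\frac{M'}2\|\cdot\|_2^2$ is finite and convex, so $F$ is continuous. Hence $F\in\mathcal C$.

For each $z$, the function $\frac12\big(F(\cdot+z)+F(\cdot-z)-M'\|z\|_\infty^2\big)$ also belongs to $\mathcal C$, so it is at most $F$. Therefore $|\partial_z^2F|\le M'\|z\|_\infty^2$.

Mollifications of $F$ obey the same bound. By polarization, their Hessians have $\ell_\infty\to\ell_1$ norm at most $2M'$. Passing to the limit shows that $F$ is differentiable with smoothness constant $2M'$. Finally, $P_j^-\le F\le P_j^+$ determines the value and gradient at $z_j$. ∎

#### A.2.4 The remaining tunings

We use the clock of Lemma 2 and two slow blocks, so that now $y_t,\mu_t\in\mathbb R^2$. We prescribe gradients and loss values along the trajectory, and then apply Lemma 3.

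**Step 1: windows.** Partition $\{1,\dots,T\}$ into consecutive windows. The window starting at $\tau$ has nominal length $n=\lceil B_1(\tau)/2\rceil$, and the last one is cut off at $T$. Since $n\le B_1(\tau)\le\tau$, the nominal lengths sum to at most $2T$. Within a window, put
$$\lambda=S_\tau/\sqrt n\ge1,\qquad w_r=\lambda\eta_r .$$
For $r\le r'$ in one window we have $\beta_1^{r'-r}\ge1-(n-1)/B_1\ge\frac12$ and $B_1(r')\le3n$. Consequently
$$\langle K_r,K_{r'}\rangle=\frac{\beta_1^{r'-r}\sum_{k=0}^{r-1}\beta_1^{2k}}{B_1(r)B_1(r')}\ge\frac{\beta_1^{r'-r}}{2B_1(r')}\ge\frac1{12n}.$$
All other inner products are nonnegative, so (4) gives
$$W(s,t):=\Big(\sum_{\text{windows }J}\Big(\sum_{r\in J\cap(s,t]}w_r\Big)^2\Big)^{1/2}\le C\sqrt\ell\,\rho(s,t).\tag{5}$$

Call step $r$ *free* if $\eta_r\le w_r^2$, and *paid* otherwise. A paid step has $\eta_r<\lambda^{-2}$. Call a window *active* if the sum of $w_r$ over its paid steps exceeds $1$.

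**Step 2: a rotating gradient.** Let $\psi$ be the $4$-periodic function with $\psi(\phi)=1-|\phi|$ on $[-2,2]$. Put $\chi(\phi)=(\psi(\phi),\psi(\phi+1))$. Then $\|\chi\|_1\equiv1$ and $\chi$ is $2$-Lipschitz into $\ell_1$. Its integral over any interval has $\ell_\infty$ norm at most $1$.

Set $\phi_0=0$. On paid steps of active windows set $\phi_r=\phi_{r-1}+h\lfloor w_r/h\rfloor$, and on all other steps set $\phi_r=\phi_{r-1}$. Put $\mu_{t+1}=\chi(\phi_t)\in h\mathbb Z^2$ and define $y_t$ by (3).

If $(s,t]$ contains a whole active window, then $W(s,t)\ge1$. Otherwise it meets at most two active windows, and $\phi_t-\phi_s\le2W(s,t)$. In both cases
$$\|\chi(\phi)-\chi(\phi')\|_1\le4W(s,t)\qquad\text{for all }\phi,\phi'\in[\phi_s,\phi_t].\tag{6}$$

**Step 3: loss values.** Let $\bar\chi_r$ be the mean of $\chi$ over $[\phi_{r-1},\phi_r]$, or its value there if the interval is a point. Set $F_0=0$ and
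$$F_r-F_{r-1}=\begin{cases}-\eta_r\langle\bar\chi_r,\hat\mu_r\rangle,&r\text{ paid},\\0,&r\text{ free}.\end{cases}$$
For $s<t$ and $k\in\{s,t\}$,
$$F_t-F_s-\langle\chi(\phi_k),y_t-y_s\rangle=\sum_{s<r\le t}\eta_r\langle\chi(\phi_k)-\bar\chi_r,\hat\mu_r\rangle+\sum_{\substack{s<r\le t\\ r\text{ free}}}\eta_r\langle\bar\chi_r,\hat\mu_r\rangle .$$
By (4) and (6), the first sum has absolute value at most $8W\rho$. The second has absolute value at most $\sum_{s<r\le t} w_r^2\le W^2$. Together with (5) and (6), this shows that the triples
$$\big((x_t,y_t),\ F_t,\ (0,\chi(\phi_t))\big),\qquad0\le t\le T,\tag{7}$$
satisfy the hypotheses of Lemma 3 with $M=C\ell\ge1$.

**Step 4: the loss changes little.** We claim that for every $t$ in the window starting at $\tau$,
$$|F_t-F_{\tau-1}|\le\min\{n/\lambda^2,\ 6/\lambda\}.\tag{8}$$
The first bound holds because paid steps have $\eta_r<\lambda^{-2}$. The second is immediate in an inactive window.

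In an active window, let $\Sigma_r$ be the sum of $w_k\bar\chi_k$ over paid $k\in[\tau,r]$. It differs from $\int_{\phi_{\tau-1}}^{\phi_r}\chi$ by at most $hT$ in each coordinate, so $\|\Sigma_r\|_\infty\le2$. For $r\ge\tau$ we also have
$$\|\hat\mu_{r+1}-\hat\mu_r\|_1=\frac{\|\mu_{r+1}-\hat\mu_r\|_1}{B_1(r+1)}\le\frac2n .$$
Summation by parts gives
$$\lambda|F_t-F_{\tau-1}|=\Big|\langle\Sigma_t,\hat\mu_t\rangle-\sum_{r=\tau}^{t-1}\langle\Sigma_r,\hat\mu_{r+1}-\hat\mu_r\rangle\Big|\le6,$$
which proves (8).

We now sum (8) over the windows. If $\tau\le R^4$, then $\lambda^2\ge R^2\tau/n$, and the right side of (8) is at most
$$6(n/\lambda^2)^{1/3}\lambda^{-2/3}\le6nR^{-4/3}\tau^{-2/3}.$$
Each nominal window lies in $[\tau,2\tau)$. These windows therefore contribute at most $CR^{-4/3}\sum_{r\le2R^4}r^{-2/3}\le C$.

If $\tau>R^4$, then $\lambda^2\ge R^6/n$. We bound the contribution of these windows in two ways.

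- The first bound in (8) is at most $nB_1/R^6$. The total is at most $2TB_1/R^6$.
- If $\tau\ge B_1$, then $n\ge B_1/4$, and the second bound in (8) is at most $12n/(R^3\sqrt{B_1})$. If $\tau<B_1$, then $n\ge\tau/4$, so there are at most $C\ell$ such windows, each contributing at most $6$. The total is at most $C\ell+24T/(R^3\sqrt{B_1})$.

Hence $\max_t|F_t|\le C(\ell+T/\Psi)$.

**Step 5: the instance.** Let $F$ interpolate (7). Let $\pi$ be the linear map that keeps the clock coordinates and averages each slow block, and put $f=F\circ\pi$. Since $\pi$ does not increase the $\ell_\infty$ norm, $f$ has smoothness constant $C\ell^2$. Its gap is at most $C(\ell+T/\Psi)$, and its dimension is at most $2N+T^2\le T^{13}$.

The points $(x_t,y_t)$ are distinct by (4). At any $\theta$ with $\pi\theta=(x_t,y_t)$ and $t<T$, the oracle feeds $\mu_{t+1}$ to the slow blocks. On the clock it outputs $e_{t+1}$ with probability $1-T^{-2}$ and $-(T^2-1)e_{t+1}$ otherwise. At all other points the oracle is exact.

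By (7) this oracle is unbiased. Each clock coordinate has standard deviation at most $T^{-3}$, so the total noise is at most $2R+1$.

With probability at least $1-1/T$ the rare clock output never occurs. By induction we then have $\pi\theta_t=(x_t,y_t)$ for all $t\le T$, and so $\|\nabla f(\theta_t)\|_1=\|\chi(\phi_t)\|_1=1$. This proves Proposition 1 and Theorem 1. ∎

### A.3 Proof of Corollary 1

Apply the hard loss for $D_t(v)=\sqrt{v+\epsilon^2}$ to the diagonal of the matrix parameter, and return diagonal gradients. All three averages stay diagonal, so the update is exactly this tuning of Adam. The spectral norm of a matrix dominates the $\ell_\infty$ norm of its diagonal, and the nuclear norm of a diagonal matrix is the $\ell_1$ norm of its entries. The noise condition holds with $\Sigma=\operatorname{diag}(\sigma_i)$. ∎

## B Proofs in Section 4

### B.1 A Tracking Lemma

The following estimate is standard [14]. Set $G_0=0$ and $\dot G_t=G_t-G_{t-1}$.

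**Lemma 4.** Let $a=1-\beta_1$, $m_0=0$ and $m_t=\beta_1m_{t-1}+ag_t$. If every step has $\ell_\infty$ norm at most $\alpha U$, then $\sum_{t\le T}\|\dot G_t\|_1\le\sqrt{2L\Delta}+L\alpha UT$ and
$$\mathcal E:=\frac1T\sum_{t\le T}\mathbb E\|G_t-m_t\|_1\le\sigma\sqrt a+\frac{\sqrt{2L\Delta}+L\alpha UT}{aT}.$$

*Proof.* Assumption 1 gives $\|G_1\|_1^2\le2L\Delta$ and $\|\dot G_t\|_1\le L\alpha U$ for $t\ge2$. Unrolling the recursion,
$$G_t-m_t=\sum_{k\le t}\beta_1^{t-k}(\beta_1\dot G_k-a\xi_k).$$
By martingale orthogonality, coordinate $i$ of the noise part has second moment at most $a\sigma_i^2$. Sum over coordinates and times. ∎

### B.2 Proof of Theorem 2

The update $u_t=m_t/\sqrt{v_t}$ satisfies $\|u_t\|_\infty\le U$. By smoothness,
$$f(\theta_t)\le f(\theta_{t-1})-\alpha\langle m_t,u_t\rangle+\alpha U\|G_t-m_t\|_1+\tfrac12L\alpha^2U^2 .$$
Sum over $t$, apply Lemma 1 to every coordinate, and use $\|G_t\|_1\le\|m_t\|_1+\|G_t-m_t\|_1$. This gives
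$$A_T\le\sqrt2\Big(\frac\Delta{\alpha T}+\frac{L\alpha U^2}2+dU^2\sqrt\epsilon\Big)+(1+\sqrt2U)\mathcal E .$$
Lemma 4 and $1+\sqrt2U\le3U$ yield the stated bound. With the stated parameters, each of its five terms is at most $\delta/5$ once $T\ge200HU^2/a$. ∎

### B.3 Proof of Theorem 3

Rescale so that $L=\delta=1$. Put
$$a=1-\beta_1,\qquad b=1-\beta_2=\frac a{2R^2},\qquad\gamma=\sqrt{\beta_2},\qquad U=\sqrt{a/b}=\sqrt2R .$$
Then $\alpha=a/R$, $\epsilon=1/d$, $\beta_1\le\beta_2\le\gamma$, $b\le\frac14$ and $b/2\le1-\gamma\le b$. Assume that $bT\ge H+\log(dR)$. The constants below do not depend on $\nu\in(0,\frac12]$, which is chosen at the end.

Write $s_t=\sqrt{v_t}+\epsilon$ and $u_t=m_t/s_t$. By Jensen's inequality,
$$m_t^2\le a\sum_{k\le t}\beta_1^{t-k}g_k^2\le U^2v_t .\tag{9}$$
Lemma 4 therefore applies and gives
$$\sum_{t\le T}\|\dot G_t\|_1\le3aT,\qquad\mathcal E\le4 .\tag{10}$$
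In particular $A_T$ is finite. Scalar formulas below refer to a fixed coordinate $i$.

**Step 1: size of the denominators.** We claim that
$$V:=\frac1T\sum_i\mathbb E\Big[\sum_{t\le T}\sqrt{v_t}+\frac{\sqrt{v_T}}b\Big]\le CR(1+A_T).\tag{11}$$
Fix $t$, and put $x_k=\gamma^{t-k}|G_k|$ for $0\le k\le t$. Minkowski's inequality gives $\mathbb E\sqrt{v_t}\le\sigma_i+\sqrt b\,\mathbb E\|x\|_2$. Since $x_0=0$ and $x_k-x_{k-1}\le bx_k+\gamma^{t-k}|\dot G_k|$, we have
$$\|x\|_\infty\le b\|x\|_1+\sum_{k\le t}\gamma^{t-k}|\dot G_k| .$$
Using $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ and $b\le a$,
$$\|x\|_2\le\frac12\Big(\sqrt a\|x\|_1+\frac{\|x\|_\infty}{\sqrt a}\Big)\le\sqrt a\sum_{k\le t}\gamma^{t-k}\Big(|G_k|+\frac{|\dot G_k|}a\Big).$$
Summing over $t$ and $i$ and using (10) gives $V\le2R+3U(A_T+3)$. This proves (11).

We also have $bg_t^2=v_t-\beta_2v_{t-1}\le2s_t(\sqrt{v_t}-\gamma\sqrt{v_{t-1}})$. Summation gives
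$$\frac1T\sum_{i,t}\mathbb E\frac{g_t^2}{s_t}\le2V.\tag{12}$$

**Step 2: the denominators rarely jump.** Let $q_t=1-\gamma s_{t-1}/s_t\in[0,1)$, and let $I_t$ be the indicator of $q_t>\frac34$. By (10), $\mathbb E\sqrt{v_T}\le R+3aT=R+6R^2bT$. The bound $q_t\le\log\big(s_t/(\gamma s_{t-1})\big)$ and Jensen's inequality give
$$\mathbb E\sum_tq_t\le bT+\log\big(1+d(R+6R^2bT)\big)\le CbT .$$
Next, $bg_t^2\le s_t^2-\gamma^2s_{t-1}^2\le2q_ts_t^2$. From (9) and $s_t\ge\gamma^{t-k}s_k$,
$$u_t^2\le a\sum_{k\le t}(\beta_1/\beta_2)^{t-k}\frac{g_k^2}{s_k^2}.$$
Since $1-\beta_1/\beta_2\ge a/2$, it follows that $\sum_tu_t^2\le\frac4b\sum_tq_t$. Thus
$$\mathbb E\sum_tI_t\le CbT,\qquad\mathbb E\sum_tu_t^2\le CT.\tag{13}$$

If $t\ge2$ and $I_t=1$, then $s_t>3s_{t-1}$. Hence $bg_t^2>8v_{t-1}\ge8bg_{t-1}^2$, and
$$|g_t|\le2|g_t-g_{t-1}|\le2\big(|\xi_t|+|\xi_{t-1}|+|\dot G_t|\big).$$
Also $|u_{t-1}|\le|u_{t-2}|+a/\sqrt b\le|u_{t-2}|+1$. Conditioning on the past gives
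$$\mathbb E\,\xi_t^2u_{t-1}^2\le\sigma_i^2\,\mathbb Eu_{t-1}^2,\qquad\mathbb E\,\xi_{t-1}^2u_{t-1}^2\le\sigma_i^2\,\mathbb E(|u_{t-2}|+1)^2 .$$
Apply Cauchy–Schwarz and (13) to the two noise terms, and (10) to the $\dot G_t$ term. Since $u_0=0$, we obtain
$$\frac1T\sum_{i,t}\mathbb E\,|g_tu_{t-1}|I_t\le C\big(R\sqrt b+aU\big).\tag{14}$$

**Step 3: an energy inequality.** Start from the identity
$$2a\beta_1g_tm_{t-1}=m_t^2-\beta_1^2m_{t-1}^2-a^2g_t^2 .$$
If $I_t=0$, divide it by $\gamma s_{t-1}\in[s_t/4,s_t]$. If $I_t=1$, divide it by $s_t$, and then replace $s_t$ by $\gamma s_{t-1}$ on the left, at a cost of at most $2a|g_tu_{t-1}|$. In both cases
$$\frac{2a\beta_1}\gamma g_tu_{t-1}\ge\frac{m_t^2}{s_t}-\beta_1\frac{m_{t-1}^2}{s_{t-1}}-4a^2\frac{g_t^2}{s_t}-2a|g_tu_{t-1}|I_t .\tag{15}$$

For $t\ge2$, smoothness at $\theta_{t-1}$ gives
$$\alpha\langle G_t,u_{t-1}\rangle\le f(\theta_{t-2})-f(\theta_{t-1})+\tfrac12\alpha^2U^2 .$$
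Since $u_{t-1}$ is determined before $g_t$ is drawn, it follows that $\sum_t\mathbb E\langle g_t,u_{t-1}\rangle\le H/\alpha+\frac12T\alpha U^2$. Sum (15) over $i$ and $t$, divide by $aT$, and use (11), (12) and (14):
$$Q:=\frac1T\sum_{i,t}\mathbb E\frac{m_t^2}{s_t}\le C\Big(\frac H{\alpha T}+\alpha U^2+aV+R\sqrt b+aU\Big)\le\frac{C(1+\nu A_T)}R .$$

**Step 4: conclusion.** By (10), Cauchy–Schwarz and (11),
$$A_T\le4+\frac1T\sum_t\mathbb E\|m_t\|_1\le4+\sqrt{Q(V+1)}\le4+C\sqrt{(1+\nu A_T)(1+A_T)} .$$
Choose $\nu$ so small that $C\sqrt\nu\le\frac12$. Then $A_T$ is bounded by an absolute constant. ∎

### B.4 Proof of Corollary 2

For the lower bound, use $\Psi\ge R^4$ in Theorem 1 and take $\delta^6=cL\Delta\sigma^4/(T\log^3T)$. For fixed $\beta_1$, use $\Psi\ge(1-\beta_1)R^6$ and take $\delta^8=c(1-\beta_1)L\Delta\sigma^6/(T\log^3T)$. In both cases $R\to\infty$, $R^4=o(T)$ and $H/\log^3T\to\infty$. The hypotheses of Theorem 1 therefore hold for large $T$, and it gives $A_T\ge\delta$.

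For the upper bound on Adam, take $\delta^6=CL\Delta\sigma^4/T$ in Theorem 3 and note that $\log(dR)=o(H)$. For AdaMomentum, take $\delta^4=CL\Delta\sigma^2/((1-\beta_2)^2T)$ in Theorem 2. ∎
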